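\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SL}{\mathcal S_L}
\newcommand{\SU}{\mathcal S_U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\err}{\mathcal L^{\mathrm{rob}}}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}{\rho^{\downarrow}}

\title{How Uncertain Must a Robust Teacher Be?\\
An $\ell_{2/3}$ Threshold for Adversarial Distillation}
\author{Claude}
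\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust teacher can produce a non-robust student when it is confident on samples whose features the student cannot represent. Lee and Chung (2026) proved this for a two-layer network by comparing two extreme teachers, one exactly uninformative on these unlearnable samples and one saturated. Their theorem allows only logarithmically many unlearnable samples, and its positive half has a bounded horizon. In the same model, we allow the teacher arbitrary logits $\gamma_i$ on the unlearnable samples, which may make up any constant fraction of the data. We show that the outcome is governed by the $\ell_{2/3}$ quasi-norm $(\sum_i|\gamma_i|^{2/3})^{3/2}$ of the suitably truncated logits. Up to polylogarithmic factors, its critical value is $(\sigma_n/\epsilon)^3$, where $\sigma_n$ is the noise level and $\epsilon$ is the attack radius. Below this value the robust test error stays exponentially small in the dimension. Above it, the error rises from exponentially small to exponentially close to one. Consequently, a teacher whose confidence tends to zero can still destroy robustness, and average entropy on the unlearnable set can rank two teachers in the wrong order.
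\end{abstract}

\section{Introduction}

Adversarial training (AT) \cite{madry} is the standard defense against small input perturbations. It is prone to robust overfitting, in which robust test accuracy falls as training continues \cite{rice}. Adversarial distillation (AD) replaces the hard labels by the soft labels of a robust teacher \cite{ard,rslad}. Some teachers remove the overfitting, while others, often the more robust ones, do not \cite{rslad,saad}.

Lee and Chung \cite{lc} explained this through \emph{unlearnable samples}, whose label is carried by a feature that the student cannot see. Their main theorem is a dichotomy. If the teacher's logit is exactly zero on every unlearnable sample, the student has robust test error $o(1)$ up to a time $T_{\max}$. If the teacher's margin there is at least $Cd$, where $d$ is the dimension, the student memorizes noise and its error is at least $\frac12-o(1)$. Both statements assume at most $C^{-1}\log d$ unlearnable samples.

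This leaves open how uncertain a teacher has to be, and how uncertainty on different samples adds up. We answer both questions without changing the data model, the student or the algorithm.

\begin{itemize}
\item We prove a dichotomy for arbitrary teacher logits on an unlearnable set that may contain a constant fraction of the data. The success and failure conditions match up to polylogarithmic factors (Theorem~\ref{thm:main}).
\item For the two teachers of \cite{lc}, and under the hypotheses of that paper, we remove the horizon $T_{\max}$ and replace the error bounds $o(1)$ and $\frac12-o(1)$ by $e^{-\Omega(d)}$ and $1-e^{-\Omega(d)}$ (Corollary~\ref{cor:extreme}).
\item We give two teachers such that the one with higher entropy on the unlearnable set fails and the other succeeds (Corollary~\ref{cor:entropy}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{\textbf{Comparison with the previous dichotomy.} Here $\Gamma$ is the teacher's smallest margin on learnable samples. Hard labels correspond to $\Gamma=\infty$.}
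\medskip
\begin{tabular}{lll}
\toprule
 & Lee and Chung \cite{lc} & This paper\\
\midrule
Margins on unlearnable samples & all $0$, or all $\ge Cd$ & arbitrary\\
Margin on learnable samples & $\Gamma\ge Cd$ & $\Gamma\ge C\log T$\\
Number of unlearnable samples & $C$ to $C^{-1}\log d$ & up to any constant fraction\\
Horizon for the Good Teacher & $\tilde\Theta\big(N/(\eta m\sigma_0^4\sigma_n^6d^3)\big)$ & $e^{\Omega(\Gamma)}$, infinite if $\Gamma=\infty$\\
Robust error on success & $o(1)$ & $e^{-\Omega(d)}$\\
Robust error on failure & $\ge\frac12-o(1)$ & $\ge1-e^{-\Omega(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Adversarial Distillation and Teacher Dependence.}
That a stronger teacher need not give a stronger student was reported in \cite{rslad} and studied empirically in \cite{saad}. The closest work to ours is \cite{lc}. It introduced the model we use, identified confidence on unlearnable samples as the cause of failure, and proposed selecting teachers by their entropy on those samples. We know of no result in this model for teachers between its two extremes.

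\textbf{Memorization and Robustness.}
Fitting noise is known to increase adversarial risk in several settings \cite{sanyal,hao}. Li and Li \cite{lili} proved robust overfitting for AT on patch data, with the restricted training adversary that \cite{lc} and we adopt.

\textbf{Feature Learning and Proof Techniques.}
We use the signal--noise decomposition of \cite{cao} and quadratic growth recursions as in \cite{azl,jl}. The $\ell_{2/3}$ quasi-norm is familiar as the weight cost of depth-three diagonal linear networks \cite{gunasekar}, and it arises here from the same degree of homogeneity. Our upper bound is closed by a small-gain argument in the spirit of \cite{zames}. Our attack uses the duality behind Kashin's representations \cite{kashin,lv}. What we add is a potential function that controls residuals of changing sign for all time (Lemma~\ref{lem:potential}), and a lower bound on memorization that survives interference between samples (Proposition~\ref{prop:growth}).

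\section{Motivation}

\subsection{The Cost of a Soft Label}
The threshold can be guessed as follows; this section is heuristic and is not used in the proofs. To output a logit $\gamma_i$ on an unlearnable sample, a cubic network needs a response of about $|\gamma_i|^{1/3}$ on one of its noise patches. The patches are nearly orthogonal, so these responses add in $\ell_2$ inside a filter. An $\ell_\infty$ attack of radius $\epsilon$ turns them into a response of about $(\epsilon/\sigma_n)(\sum_i|\gamma_i|^{2/3})^{1/2}$. The attack should succeed when the cube of this number exceeds the student's margin.

\subsection{From the Heuristic to a Proof}
Two obstacles arise. First, gradient descent might spend more than this cost. Under soft labels the residuals change sign, and the weights could drift without bound while the outputs stay near their targets. Second, it might spend less. A memorized sample can perturb the responses of the others by much more than their initial size. A sample whose responses all acquire the wrong sign is drawn to a degenerate critical point and may never be fitted. The argument of \cite{lc} avoids the first obstacle by stopping at $T_{\max}$, and the second by following only the first memorized sample.

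\section{Theoretical Analysis}

\subsection{Problem Setup}
Apart from the teacher and the size of the unlearnable set, the setup is that of \cite{lc}. The number of patches $P\ge2$ is fixed, and constants $c,C$ depend only on $P$.

\begin{definition}[Data]
Let $\mathbf u$ and $\mathbf v$ be the first and last coordinate vectors of $\R^d$. Split $[N]$ into sets $\SL$ and $\SU$ of sizes $N_L\ge1$ and $N_U\ge0$. Sample $i$ has a uniform label $y_i\in\{\pm1\}$ and an input $\mathbf X_i$ made of $P$ patches in $\R^d$. One patch, at a uniform position, is the signal. It equals $\alpha y_i\mathbf u$ for $i\in\SL$ and $\alpha y_i\mathbf v$ for $i\in\SU$. The other patches $\mathbf x_{i,1},\dots,\mathbf x_{i,P-1}$ have independent $\mathcal N(0,\sigma_n^2)$ entries in coordinates $2,\dots,d-1$ and vanish elsewhere. The test distribution $\mathcal D_L$ is the law of a sample in $\SL$.
\end{definition}

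\begin{definition}[Student]
The student is $f_{\mathbf W}(\mathbf X)=\sum_{r=1}^m\sum_{p=1}^P\ip{\mathbf w_r}{\mathbf x_p}^3$. This is the network of \cite{lc}, since $z_+^3-(-z)_+^3=z^3$. The last coordinate of each filter is frozen at zero, and the other coordinates start as independent $\mathcal N(0,\sigma_0^2)$ variables.
\end{definition}

\begin{definition}[Teacher]\label{def:teacher}
A teacher is described by its margins $\gamma_i=y_if_{\mathrm T}(\mathbf X_i)\in[-\infty,\infty]$. As in \cite{lc}, it does not use the noise: the margins are fixed before the noise patches and the initial weights are drawn. Its \emph{confidence mass} at level $\ell$ is
\[
\cM_\ell=\Big(\sum_{i\in\SU}\min\{|\gamma_i|,\ell\}^{2/3}\Big)^{3/2}.
\]
Let $\hat\gamma_{(1)}\ge\hat\gamma_{(2)}\ge\cdots$ be the sorted values of $\hat\gamma_i=\min\{|\gamma_i|,1\}$ for $i\in\SU$. When $\cM_1>0$, let $k$ maximize $k\hat\gamma_{(k)}^{2/3}$ and put $\omega=\hat\gamma_{(k)}$. The teacher is \emph{flat} if all $\hat\gamma_i$ are equal and positive. In that case $k=N_U$ and $\omega$ is the common value.
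\end{definition}

\begin{definition}[Objective and Optimization]
At each step, $\tilde{\mathbf X}_i$ minimizes $y_if_{\mathbf W}$ among the inputs obtained by moving the signal patch of $\mathbf X_i$ by at most $\epsilon$ along its own direction. Put $F_i=y_if_{\mathbf W}(\tilde{\mathbf X}_i)$ and $\sigma(z)=1/(1+e^{-z})$. The student takes a gradient step of size $\eta$ on
\[
\frac1N\sum_{i=1}^N\Big[\sigma(\gamma_i)\log(1+e^{-F_i})+\sigma(-\gamma_i)\log(1+e^{F_i})\Big].
\]
AT is the case in which $\gamma_i=+\infty$ for all $i$.
\end{definition}

\begin{remark}
The parameter requirements are listed in Condition~\ref{cond}. In brief, $d\ge\tilde\Omega(N^2)$, $\alpha\ge\tilde\Omega(\sigma_n\sqrt d/N_L^{1/3})$, $\sigma_n\le\epsilon\ll\alpha$, and $\sigma_0,\eta$ are small. The teacher's margin on $\SL$ must be $\Omega(\log T)$, where $T\in[3,\infty]$ is the horizon. There is no separate restriction on $N_U$. The value $T=\infty$ is allowed when the labels on $\SL$ are hard and the logits on $\SU$ are bounded.
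\end{remark}

\subsection{Main Theoretical Results}
The robust test error and the size of the learned signal at step $t$ are
\[
\err_t=\Pr_{(\mathbf X,y)\sim\mathcal D_L}\Big[\min_{\|\Delta\|_\infty\le\epsilon}yf_{\mathbf W^{(t)}}(\mathbf X+\Delta)<0\Big],
\qquad
a_t^3=\sum_{r=1}^m\big(\alpha w^{(t)}_{r,1}\big)_+^3 .
\]
For a failure probability $\delta\in(0,\frac12)$ and a large constant $C_0$, put
\[
\kappa=\frac{\epsilon}{\sigma_n},\quad L=\log\frac{NmP}{\delta},\quad s=\sigma_0\sigma_n\sqrt{d-2},\quad
T_0=\Big\lceil\frac{C_0N}{N_L\eta\alpha^3\sigma_0}\Big\rceil,\quad
T_{\rm mem}=\frac{N}{\eta\sigma_0\sigma_n^3d^{3/2}} .
\]
Below, $C_*$ is the large constant of Condition~\ref{cond}.

\paragraph{Dichotomy for Arbitrary Teachers.}
The outcome is decided by comparing $\kappa^3$ times the confidence mass with $a_t^3$.

\begin{theorem}[The $\ell_{2/3}$ Dichotomy]\label{thm:main}
Under Condition~\ref{cond}, with probability at least $1-\delta$, the following hold simultaneously for all integers $t\in[T_0,T]$. The student has learned the robust feature: $1\le a_t^3\le C\log(t+2)$. Moreover:
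\begin{enumerate}[leftmargin=*]
\item \textbf{Small confidence mass.} If $\kappa^3\cM_{\log T}\le c\,a_t^3$, then $\err_t\le e^{-cd}$. At $t=T_0$ this error bound holds whatever the confidence mass is.
\item \textbf{Large confidence mass.} We have $\err_t\ge1-e^{-cd}$ in each of the following cases.
\begin{enumerate}
\item With $\Lambda=C_*L\sqrt{m\log(1/s)}$, it holds that $d\ge C_*NL\Lambda^6$,
\[
\kappa^3\cM_1\ge Cm^2L^3\Lambda^3\,a_t^3\qquad\text{and}\qquad t\ge C\Lambda T_{\rm mem}/\omega .
\]
\item The teacher is flat,
\[
\kappa^3\omega\,(1+N_U/L)^{3/2}\ge Cm^2\,a_t^3\qquad\text{and}\qquad t\ge CT_{\rm mem}/\omega .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

Suppose that $m$ is polylogarithmic in $d$, as in \cite{lc}, and that $T$, $1/s$ and $1/\delta$ are at most polynomial in $d$. The dimension requirement in 2(a) then holds for large $d$ because $N\le\sqrt d$. Also $\cM_1\le\cM_{\log T}\le\cM_1\log T$. The two parts therefore locate the transition at
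\[
\cM_1=\tilde\Theta\big((\sigma_n/\epsilon)^3\big).
\]
In part 2 we always have $1/\omega\le C\kappa^3N^{3/2}$, by \eqref{eq:unified} below. If the teacher has the same margin $\gamma\in(0,1]$ on all of $\SU$, the critical margin is $\tilde\Theta(\kappa^{-3}N_U^{-3/2})$.

For a concrete instance, take $\sigma_n=\epsilon=1$, $\alpha=\sqrt d$, $N\approx d^{0.4}$, $N_U\approx N/2$, $m\approx\log^2d$, $\sigma_0=\eta=d^{-2}$, $\delta=1/d$ and $T=d^{10}$. Condition~\ref{cond} holds for large $d$ if the margins on $\SL$ are at least $C_*\log T$, and the critical margin is $\tilde\Theta(d^{-0.6})$.

\paragraph{The Two Extreme Teachers.}
Both halves of the earlier dichotomy follow in a stronger form.

\begin{corollary}\label{cor:extreme}
Assume conditions (C1)--(C9) of \cite{lc}, with their constant sufficiently large. They include a margin $\Gamma\ge Cd$ on $\SL$. Each statement below holds with probability at least $1-\delta$.
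\begin{enumerate}[leftmargin=*]
\item \textbf{Good Teacher} ($\gamma_i=0$ on $\SU$). For all $T_0\le t\le e^{\Gamma/C_*}$, every noise response satisfies $|\ip{\mathbf w_r^{(t)}}{\mathbf x_{i,j}}|\le Cms$, and $\err_t\le e^{-cd}$.
\item \textbf{Bad Teacher} ($\gamma_i\ge\Gamma$ on $\SU$) \textbf{or AT.} Some $i\in\SU$ has a response $y_i\ip{\mathbf w_r^{(T)}}{\mathbf x_{i,j}}\ge c/(m\sqrt L)$, and $\err_T\ge1-e^{-cd}$.
\end{enumerate}
\end{corollary}

\subsection{Proof Sketch: Learning Dynamics}

\paragraph{Learnable Samples.}
The reciprocal of a signal weight decreases at a rate proportional to the residuals on $\SL$. These residuals are therefore summable over all time (Lemma~\ref{lem:signal}).

\paragraph{The Student Does Not Overspend.}
For each unlearnable sample we define a Lipschitz potential that measures how far its output exceeds its target. The sample's own update cannot increase this potential, and each backward step decreases it. The total backward motion is thus bounded by the total variation of the interference from other samples (Lemma~\ref{lem:potential}). Near-orthogonality bounds the interference in turn, which closes the estimate (Proposition~\ref{prop:global}).

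\paragraph{The Student Does Not Underspend.}
Suppose that few samples have been memorized. The filters then lie near a subspace of small dimension, and no vector in such a subspace is negatively correlated with almost all of the $k$ most confident samples. A weighted sum of coefficients consequently obeys a quadratic growth recursion. The same recursion shows that few low-confidence samples can grow in the meantime (Proposition~\ref{prop:growth}).

\paragraph{From Weights to Test Error.}
Small noise weights give a direct certificate (Lemma~\ref{lem:cert}). Large ones are exploited by an attack that cancels the test noise within the span of the filters and substitutes a combination of all memorized patches (Lemma~\ref{lem:attack}).

\section{Consequences for Teacher Selection}

The selection rule of \cite{lc} prefers teachers with high average entropy on $\SU$. Near uniform predictions, entropy measures the $\ell_2$ norm of the logits. Theorem~\ref{thm:main} depends on their $\ell_{2/3}$ quasi-norm, which penalizes widely spread confidence much more.

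\begin{corollary}[Entropy Can Misrank Teachers]\label{cor:entropy}
Let $\gamma=c\kappa^{-3}$. Teacher I has margin $\gamma$ on one unlearnable sample and $0$ on the others. Teacher II has margin $\gamma/N_U$ on all of them. Assume Condition~\ref{cond} for both teachers, $C\kappa^3N_UT_{\rm mem}\le T<\infty$, and $N_U\ge Cm^4L^3\log^2T$. Then the soft labels of Teacher II have strictly higher average entropy on $\SU$. Nevertheless, with probability at least $1-2\delta$, we have $\err_T\le e^{-cd}$ under Teacher I and $\err_T\ge1-e^{-cd}$ under Teacher II.
\end{corollary}

This is a statement about the model, and it does not dispute the correlations measured in \cite{lc}. We have not tested the confidence mass as a selection rule on real data.

\section{Conclusion}
In the patch model of adversarial distillation, the $\ell_{2/3}$ quasi-norm of the teacher's logits on the unlearnable set determines whether the student stays robust. Some limitations remain. The two thresholds differ by a polylogarithmic factor, and an infinite horizon requires hard labels on the learnable samples. Like \cite{lc}, we assume $d\ge\tilde\Omega(N^2)$, a teacher that ignores the noise, and a training adversary confined to the signal direction.

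\appendix

\section{Formal Problem Setup}

\subsection{Notations}
The constants $c,C,c_0,C_0,C_1,\dots$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $P$. The constant $C_*$ is chosen after all of them. We write $\iota$ for a positive number that depends only on $P$ and $C_*$ and tends to zero as $C_*\to\infty$. Its value may change between occurrences.

Norms $\|\cdot\|_q$, powers, inequalities and the parts $x_\pm=\max\{\pm x,0\}$ of an array are taken entrywise. Operator norms are written $\|\cdot\|_{\rm op}$. We let $\Phi(x)$ be the sum of the cubes of the entries of $x$. For $i\in\SU$ we put $\bar\gamma_i=\min\{|\gamma_i|,\log T\}$, and $B=1+\max_{i\in\SU}\bar\gamma_i$, with $B=1$ if $\SU=\emptyset$.

\subsection{Parameter and Regime Conditions}
\begin{condition}\label{cond}
For a sufficiently large $C_*$:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $d\ge C_*m^2N^2LB$ and $m\ge C_*\log(NP/\delta)$.
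\item $N_L\alpha^3\ge C_*\sigma_n^3d^{3/2}L$.
\item $\sigma_n\le\epsilon\le\alpha/C_*$.
\item $\sigma_0\le C_*^{-1}\min\{(\epsilon md)^{-1},\ (\alpha m^{1/3}\sqrt L)^{-1}\}$.
\item $\eta\le C_*^{-1}\min\{\alpha^{-2},\ N(\sigma_n^2dB^2)^{-1}\}$.
\item $\gamma_i\ge C_*\log T$ for all $i\in\SL$.
\end{enumerate}
\end{condition}

\subsection{Normalized Dynamics}
The student does not see the signal patch of a sample $i\in\SU$, so replacing $(y_i,\gamma_i)$ by $(-y_i,-\gamma_i)$ leaves its loss unchanged. We therefore assume $\gamma_i\ge0$ for all $i$.

Put $D=d-2$, $\lambda=\sigma_n^2D$, $M=(P-1)m$ and $\theta=3\eta\lambda/N$. Restricting to coordinates $2,\dots,d-1$, let $\xi_{ij}=y_i\mathbf x_{i,j}/\sqrt\lambda$ and $z_r=\sqrt\lambda\,\mathbf w_r$. The vectors $\xi_{ij}\sim\mathcal N(0,I_D/D)$ and $z_r(0)\sim\mathcal N(0,s^2I_D)$ are independent. Define
\[
A_r=\alpha w_{r,1},\qquad h_{ijr}=\ip{z_r}{\xi_{ij}},\qquad g_i=\sigma(\gamma_i)-\sigma(F_i).
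\]
Thus $a_t=\|A(t)_+\|_3$. The block $h_i=(h_{ijr})_{j,r}$ has $M$ entries. For $J\subseteq[N]$ we write $h_J=(h_i)_{i\in J}$, and similarly for other arrays.

For $i\in\SL$, the perturbed signal patch is $\beta_i\alpha y_i\mathbf u$ with $|\beta_i-1|\le\epsilon/\alpha$. It contributes $\beta_i^3\Phi(A)$ to $F_i$. The adversary minimizes this number, so it has the same value $S$ for all $i\in\SL$. Hence $F_i=S+\Phi(h_i)$ on $\SL$, and $F_i=\Phi(h_i)$ on $\SU$.

The derivative of the $i$th loss in $F_i$ is $-g_i$. Gradient descent therefore reads
\begin{gather}
A(t+1)=A(t)+\nu_tA(t)^2,\qquad \nu_t=\frac{3\eta\alpha^2}{N}\sum_{i\in\SL}\beta_i^3g_i(t),\label{eq:A}\\
z_r(t)=z_r(0)+\sum_{i,j}\rho_{ijr}(t)\xi_{ij},\qquad \rho_i(t)=\theta\sum_{\tau<t}g_i(\tau)h_i(\tau)^2 .\label{eq:rho}
\end{gather}
Let $I+E$ be the Gram matrix of the $\xi_{ij}$, and let $E_{il}$ be the block of $E$ for samples $i$ and $l$. Then
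\begin{equation}\label{eq:h}
h_i=\rho_i+e_i,\qquad e_i=h_i(0)+\sum_{l\in[N]}E_{il}\rho_l .
\end{equation}
We track the path length $p_i$ of each block and its backward motion $\dn_i$:
\[
p_i(t)=\theta\sum_{\tau<t}|g_i(\tau)|\,\|h_i(\tau)\|_2^2,\qquad
\dn_i(t)=\theta\sum_{\tau<t}g_i(\tau)_-\,h_i(\tau)^2 .
\]
Both are nondecreasing in $t$, and
\begin{equation}\label{eq:p}
\|\rho_i\|_1\le p_i=\sum_{j,r}\rho_{ijr}+2\|\dn_i\|_1,\qquad (\rho_i)_-\le\dn_i .
\end{equation}

\section{Proof Preliminaries}

Let $\mu=C\sqrt{L/d}$, with $C\ge1$ large enough for (P1) below. Condition~\ref{cond} gives
\begin{equation}\label{eq:small}
\mu NmB^{1/3}\le\iota,\quad ms\sqrt d\le\frac1{C_*\kappa}\le\frac1{C_*},\quad \theta B^2\le\iota,\quad \theta T_0sL\le\iota,\quad L\le2m .
\end{equation}
For the fourth bound, $\eta\alpha^3\sigma_0\le1$ implies $\theta T_0s\lesssim\lambda^{3/2}/(N_L\alpha^3)$, and (A2) applies.

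Suppose $\cM_1>0$. Let $\Lambda$ be as in case 2(a) of Theorem~\ref{thm:main}, or $\Lambda=1$ in case 2(b). Let $H_0\subseteq\SU$ index $k$ largest values of $\hat\gamma_i$, and put $H=\{i\in\SU:\hat\gamma_i\ge\omega/\Lambda^3\}$. For a flat teacher, $H_0=H=\SU$ under either choice of $\Lambda$. The definition of $k$ gives $\hat\gamma_{(l)}^{2/3}\le k\omega^{2/3}/l$ for every $l$. Hence
\begin{equation}\label{eq:head}
|H|\le k\Lambda^2,\qquad \cM_1^{2/3}\le(1+\log N)\,k\omega^{2/3}\le2Lk\omega^{2/3}.
\end{equation}
Let $k_0=\lfloor c_0k/L\rfloor$ for a small constant $c_0\le\frac14$. Note that $k_0+1\le k$.

\begin{lemma}[The Event $\cE$]\label{lem:event}
With probability at least $1-\delta$, the following properties hold.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item $\|E_{JJ}\|_{\rm op}\le\mu\sqrt{|J|}$ for all $J\subseteq[N]$. In particular, $\|E_{il}\|_{\rm op}\le2\mu$ for all $i,l$.
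\item For all $i$, $\|h_i(0)\|_\infty\lesssim s\sqrt L$, $\|h_i(0)\|_2\lesssim s\sqrt m$ and $\|h_i(0)_+\|_2\gtrsim s\sqrt m$.
\item $\max_rA_r(0)\ge\alpha\sigma_0/2$ and $\|A(0)\|_3\le\iota$.
\item Let $\Xi$ be the matrix with columns $\xi_{ij}$ and $z_r(0)/(s\sqrt D)$. For every vector $x$, $\|\Xi x\|_2\le3\|x\|_2$ and $\|\Xi x\|_1\ge\sqrt D\,\|x\|_2/5$.
\item Suppose $\cM_1>0$. For any $J\subseteq[N]$ with $|J|\le2k_0$ and any array $\rho_J$, put $\hat h_i=h_i(0)+\sum_{l\in J}E_{il}\rho_l$ and $R_J^2=ms^2+\|\rho_J\|_2^2/d$. Then
\[
\|(\hat h_{H_0\setminus J})_+\|_2\gtrsim\sqrt k\,R_J,\qquad \|\hat h_{H\setminus J}\|_2\lesssim\sqrt{|H|}\,R_J .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each property costs at most $\delta/5$ in probability.

For (P1), apply Lemma~\ref{lem:standard}(ii) with $x^2=8|J|L$ to the patches of the samples in $J$. There are at most $e^{nL}$ sets of size $n$, so the total failure probability is at most $\sum_{n\ge1}2e^{-3nL}\le\delta/5$.

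For (P2), condition on patches that satisfy (P1), so that $\|\xi_{ij}\|_2\asymp1$. For fixed $i,j$, the $m$ numbers $h_{ijr}(0)$ are independent $\mathcal N(0,s^2\|\xi_{ij}\|_2^2)$ variables. The first bound is a Gaussian tail bound. The other two follow from Lemma~\ref{lem:gauss} with one column, a union bound over $i,j$, and (A1).

The first part of (P3) fails with probability $e^{-cm}$. The second follows from $\|A(0)\|_\infty\lesssim\alpha\sigma_0\sqrt L$ and (A4). Property (P4) is Lemma~\ref{lem:gauss} for $\sqrt D\,\Xi$, which has at most $NP+m\le\iota D$ columns.

If $k_0=0$, then (P5) follows from (P2). Otherwise $k\ge L/c_0$. Fix $J$ and $r$, and condition on $z_r(0)$ and the patches of the samples in $J$. Their span $W$ has dimension at most $2Pk_0\le2Pc_0k$. For $i\notin J$ we have $\hat h_{ijr}=\ip{\hat z_r}{\xi_{ij}}$, where
\[
\hat z_r=z_r(0)+\sum_{l\in J}\sum_j\rho_{ljr}\xi_{lj}\in W .
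\]
The projections of the vectors $\sqrt D\xi_{ij}$, $i\notin J$, onto $W$ are independent standard Gaussians. Apply Lemma~\ref{lem:gauss} once to the rows from $H_0\setminus J$ and once to the rows from $H\setminus J$. Each family has at least $k/2$ rows. Outside an event of probability $4e^{-ck/2}$, every $\hat z_r\in W$ satisfies
\[
\sum_{i\in H_0\setminus J}\sum_j(\hat h_{ijr})_+^2\gtrsim\frac kD\|\hat z_r\|_2^2,\qquad
\sum_{i\in H\setminus J}\sum_j\hat h_{ijr}^2\lesssim\frac{|H|}D\|\hat z_r\|_2^2 .
\]
There are at most $m(N+1)^{2k_0}\le e^{3c_0k}$ pairs $(J,r)$. For small $c_0$, the total failure probability is at most $4e^{-ck/4}\le4e^{-cL/(4c_0)}\le\delta/5$. Finally, (P4) gives $\|\Xi x\|_2\asymp\|x\|_2$, so $\sum_r\|\hat z_r\|_2^2\asymp DR_J^2$. Summing over $r$ proves (P5).
\end{proof}

From now on we work on the event $\cE$ of Lemma~\ref{lem:event}. The only remaining randomness is the test sample.

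\section{Learning Dynamics of Adversarial Distillation}

Define the nondecreasing quantity
\[
V_t=C_1s\sqrt m+2\mu\sum_{l\in[N]}p_l(t),
\]
where $C_1\ge2\sqrt P$ exceeds the constant in (P2). By \eqref{eq:h} and (P1),
\begin{equation}\label{eq:tv}
\|e_i(t)\|_2\le\|e_i(0)\|_2+\sum_{\tau<t}\|e_i(\tau+1)-e_i(\tau)\|_2\le V_t .
\end{equation}
By Cauchy--Schwarz, with $p=(p_i)_{i\in[N]}$,
\begin{equation}\label{eq:Vp}
\sqrt N\,V_t\le C_1s\sqrt{mN}+2\mu N\|p(t)\|_2 .
\end{equation}

\subsection{Early Phase and Signal Learning}

\begin{lemma}[Early-Phase Noise Bound]\label{lem:early}
For $t\le T_0$, we have $\|\rho(t)\|_\infty\le s$.
\end{lemma}
\begin{proof}
Suppose the bound holds before time $t$. By \eqref{eq:h}, (P1) and (P2), $\|h(\tau)\|_\infty\le s+Cs\sqrt L+2\mu NPs\lesssim s\sqrt L$ for $\tau<t$. Since $|g_i|\le1$, \eqref{eq:rho} and \eqref{eq:small} give $\|\rho(t)\|_\infty\le C\theta T_0s^2L\le s$.
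\end{proof}

\begin{lemma}[Signal Learning]\label{lem:signal}
Let $t\le T$, and suppose $\|h_i(\tau)\|_3\le1$ for all $i\in\SL$ and $\tau<t$. Then $g_i(\tau)\ge0$ for these $i$ and $\tau$, $\|A(t)_-\|_3\le\iota$, and $a_t^3\lesssim\log(t+2)$. If also $t\ge T_0$, then $a_t\ge1$ and
\begin{equation}\label{eq:summable}
\theta\sum_{T_0\le\tau<t}\ \max_{i\in\SL}g_i(\tau)\le m^{1/3}.
\end{equation}
\end{lemma}
\begin{proof}
We prove by induction on $\tau\le t$ that $A(\tau)_-\le A(0)_-$ and $a_\tau\le(4\log(\tau+2))^{1/3}+2$. Both hold at $\tau=0$ by (P3).

Suppose they hold at all times up to some $\tau<t$. Since $\beta_i^3\in[\frac12,2]$, we have $a_\tau^3/2-1\le S\le2a_\tau^3$. For $i\in\SL$ we have $|F_i-S|\le1$, so (A6) gives $F_i\le\gamma_i-2$ and $\gamma_i\ge2$. This implies $\sigma(-\gamma_i)\le\sigma(-F_i)/2$. As $g_i=\sigma(-F_i)-\sigma(-\gamma_i)$, we obtain
\begin{equation}\label{eq:nu}
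g_i(\tau)\asymp\sigma(-S),\qquad \nu_\tau\asymp\eta\alpha^2\frac{N_L}{N}\sigma(-S).
\end{equation}
Thus $0\le\nu_\tau\le\iota e^{-a_\tau^3/2}$ by (A5), and in particular $\nu_\tau(1+a_\tau)\le1$. By \eqref{eq:A}, the negative entries of $A$ move toward zero without crossing it, and
\[
0\le a_{\tau+1}-a_\tau\le\nu_\tau a_\tau^2\le e^{-a_\tau^3/4}.
\]
The same holds at every earlier step. So $a$ overshoots the level $(4\log(\tau+3))^{1/3}$ by at most $1$ when it first crosses it, and each later step adds at most $1/(\tau+3)$. This completes the induction.

For a positive entry $A_r$, \eqref{eq:A} gives $1/A_r(\tau)-1/A_r(\tau+1)=\nu_\tau/(1+\nu_\tau A_r(\tau))\ge\nu_\tau/2$. Hence, for any $\tau_0\le t$,
\begin{equation}\label{eq:tele}
\sum_{\tau_0\le\tau<t}\nu_\tau\le\frac2{\max_rA_r(\tau_0)}.
\end{equation}
Let $t\ge T_0$. If $a_{T_0}<1$, then $S\le2$ before time $T_0$. Then \eqref{eq:nu}, \eqref{eq:tele} and (P3) give $T_0\eta\alpha^2N_L/N\lesssim1/(\alpha\sigma_0)$, which is false for large $C_0$. So $a_t\ge a_{T_0}\ge1$ and $\max_rA_r(T_0)\ge m^{-1/3}$.

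Finally, \eqref{eq:nu} and (A2) give $\theta g_i(\tau)\lesssim\nu_\tau\lambda/(N_L\alpha^2)\le\iota\nu_\tau$. Taking $\tau_0=T_0$ in \eqref{eq:tele} proves \eqref{eq:summable}.
\end{proof}

\subsection{Residuals That Change Sign}

\begin{lemma}[Backward Motion]\label{lem:potential}
Let $i\in\SU$ have $\gamma_i<\infty$, and suppose $\theta\|h_i(\tau)\|_3^4\le\frac12$ for all $\tau<t$. Then
\[
\|\dn_i(t)\|_{3/2}\le10M^{1/3}V_t,\qquad \|h_i(t)\|_3\le\gamma_i^{1/3}+24M^{1/3}V_t .
\]
\end{lemma}
\begin{proof}
We drop the index $i$ and define
\[
\Psi(h)=\|h_+\|_3-\big(\gamma+\|h_-\|_3^3\big)^{1/3}.
\]
This function has the sign of $\Phi(h)-\gamma$, and it is $2$-Lipschitz for $\|\cdot\|_3$. We split a step into the sample's own move $h\mapsto h'=h+\theta gh^2$ and the addition of $e(\tau+1)-e(\tau)$.

Since $\theta\le\frac12$, the hypothesis gives $\theta\|h\|_\infty\le\frac12$. So the own move preserves the sign of every entry. Using $|g|\le|\Phi(h)-\gamma|/4$, we also have
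\[
|\Phi(h')-\Phi(h)|\le7\theta|g|\,\|h\|_4^4\le|\Phi(h)-\gamma| .
\]
Thus the own move does not carry $\Phi$ across $\gamma$. If $g\ge0$, it follows that $\Psi(h)_+=\Psi(h')_+=0$.

Suppose $g<0$. Then $\Psi(h)>0$ and $\Psi(h')\ge0$. Since $\Phi(h)>\gamma\ge0$, we have $\|h_+\|_3\ge2^{-1/3}\|h\|_3$. Moreover $\|h'_-\|_3\ge\|h_-\|_3$ and $\|h'_+\|_3^3\le\|h_+\|_3^3-\theta|g|\,\|h_+\|_4^4$. By concavity of the cube root and H\"older's inequality $\|x\|_4^4\ge M^{-1/3}\|x\|_3^4$,
\[
\Psi(h)-\Psi(h')\ge\frac{\theta|g|\,\|h_+\|_4^4}{3\|h_+\|_3^2}\ge\frac{\theta|g|\,\|h\|_3^2}{5M^{1/3}}=\frac{\|\theta gh^2\|_{3/2}}{5M^{1/3}} .
\]
Summing over all steps, and using $h(0)=e(0)$ and \eqref{eq:tv}, we get
\[
\Psi(h(t))_++\frac{\|\dn(t)\|_{3/2}}{5M^{1/3}}\le\|e(0)\|_3+2\sum_{\tau<t}\|e(\tau+1)-e(\tau)\|_3\le2V_t .
\]
This proves the first claim. By \eqref{eq:h} and \eqref{eq:p}, $\|h(t)_-\|_3\le\|\dn(t)\|_3+V_t\le11M^{1/3}V_t$. The bound $\Psi(h(t))\le2V_t$ gives $\|h(t)_+\|_3\le\gamma^{1/3}+\|h(t)_-\|_3+2V_t$. Adding the two proves the second claim.
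\end{proof}

\subsection{Global Noise Control}

\begin{proposition}\label{prop:global}
For all integers $0\le t\le T$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For $i\in\SL$, $\dn_i(t)=0$ and $\|\rho_i(t)\|_2\le V_t$.
\item For $i\in\SU$, $\|\dn_i(t)\|_{3/2}\le10M^{1/3}V_t$ and $\|h_i(t)\|_3\le6\bar\gamma_i^{1/3}+24M^{1/3}V_t$.
\item $V_t\lesssim s\sqrt m+\mu m^{2/3}\sum_{i\in\SU}\bar\gamma_i^{1/3}$, and $M^{1/3}V_t\le\frac1{24}$.
\end{enumerate}
In particular, the conclusions of Lemma~\ref{lem:signal} hold for all $t\le T$.
\end{proposition}
\begin{proof}
Assume (i)--(iii) at all times $\tau<t$.

\emph{Proof of (i).} For $i\in\SL$ and $\tau<t$ we have $\|h_i(\tau)\|_2\le2V_\tau\le1$. So Lemma~\ref{lem:signal} applies, and $\dn_i(t)=0$. If $t\le T_0$, Lemma~\ref{lem:early} gives $\|\rho_i(t)\|_2\le\sqrt Ms\le V_t/2$. If $t>T_0$, then \eqref{eq:summable} gives
\[
\|\rho_i(t)\|_2\le\sqrt Ms+4m^{1/3}V_{t-1}^2\le V_t .
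\]

\emph{Proof of (ii).} For $i\in\SU$ and $\tau<t$ we have $\|h_i(\tau)\|_3\le7B^{1/3}$, so $\theta\|h_i(\tau)\|_3^4\le\frac12$ by \eqref{eq:small}. Suppose first that $\gamma_i\le216\log T$. Then $\gamma_i\le216\bar\gamma_i<\infty$, and Lemma~\ref{lem:potential} proves the claim.

Otherwise $T<\infty$. Put $\ell=(\log T)^{1/3}=\bar\gamma_i^{1/3}\ge1$. We show that $\dn_i=0$ and $\|\rho_i\|_3\le5\ell$ up to time $t$. If this holds at a time $\tau<t$, then $\|h_i\|_3\le6\ell$, so $\Phi(h_i)<\gamma_i$ and $g_i>0$. The step increases $\|\rho_i\|_3$ by at most $36\theta\ell^2g_i\le g_i\le1$. Once $\|\rho_i\|_3\ge3\ell$, Lemma~\ref{lem:cubic} gives $\Phi(h_i)\ge(3\ell-1)^3-1\ge\log T$, and hence $g_i\le1/T$. Therefore $\|\rho_i\|_3\le3\ell+2\le5\ell$ throughout, and (ii) follows from \eqref{eq:tv}.

\emph{Proof of (iii).} Set $\bar\gamma_i=0$ on $\SL$. By (i), (ii) and \eqref{eq:tv}, every $i\in[N]$ satisfies
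\begin{equation}\label{eq:rho3}
\|\rho_i(t)\|_3\le6\bar\gamma_i^{1/3}+25M^{1/3}V_t .
\end{equation}
By \eqref{eq:p} and H\"older's inequality, $p_i(t)\le6M^{2/3}\bar\gamma_i^{1/3}+45MV_t$. Hence
\[
V_t\le C_1s\sqrt m+12\mu M^{2/3}\sum_{i\in\SU}\bar\gamma_i^{1/3}+90\mu NM\,V_t .
\]
The last coefficient is at most $\frac12$ by \eqref{eq:small}, which proves the first bound. That bound implies $M^{1/3}V_t\lesssim ms+\mu NmB^{1/3}\le\iota$.
\end{proof}

We record three consequences. Define
\[
R_t^2=ms^2+\|\rho(t)\|_2^2/d,\qquad \pi_{ij}(t)=\sum_r\rho_{ijr}(t)_+ .
\]
By \eqref{eq:h}, (P1) and (P2),
\begin{equation}\label{eq:ecrude}
\|e(t)\|_2\lesssim\sqrt N\big(s\sqrt m+\mu\|\rho(t)\|_2\big)\lesssim\sqrt{NL}\,R_t .
\end{equation}

\begin{lemma}\label{lem:conseq}
For all $t\le T$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\sum_i\|\rho_i(t)\|_3^2\lesssim\cM_{\log T}^{2/3}+s^2d$.
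\item $\|p(t)\|_2\lesssim\|\pi(t)\|_2+m^{7/6}\sqrt N\,s\lesssim\sqrt{md}\,R_t$.
\item $\sum_{i\in\SL}\|\rho_i(t)\|_2\lesssim NmR_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Square \eqref{eq:rho3} and sum over $i$. By Proposition~\ref{prop:global}(iii) and Cauchy--Schwarz,
\[
Nm^{2/3}V_t^2\lesssim Nm^{5/3}s^2+(\mu Nm)^2\cM_{\log T}^{2/3}\le s^2d+\cM_{\log T}^{2/3}.
\]

(b) By \eqref{eq:p} and Proposition~\ref{prop:global}, $p_i\le\sum_j\pi_{ij}+20M^{2/3}V_t$. Take the $\ell_2$ norm over $i$, apply \eqref{eq:Vp}, and absorb the term $40M^{2/3}\mu N\|p\|_2$. The second inequality follows from $\|\pi\|_2\le\sqrt m\|\rho\|_2$ and $d\ge m^2N^2$.

(c) Call the sum $X_t$. It is nondecreasing in $t$, because $\dn_i=0$ on $\SL$. For $i\in\SL$ and $\tau\le t$ we have $\|h_i(\tau)\|_2^2\le2V_t(\|\rho_i(\tau)\|_2+\|e_i(\tau)\|_2)$. Lemma~\ref{lem:early} and \eqref{eq:summable} then give
\[
X_t\le N\sqrt Ms+2m^{1/3}V_t\Big(X_t+\sqrt N\max_{\tau\le t}\|e(\tau)\|_2\Big).
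\]
Here $2m^{1/3}V_t\le\frac1{12}$. Using \eqref{eq:ecrude}, $\|\rho(\tau)\|_2\le\|p(t)\|_2$, part (b) and $L\le2m$, we get $X_t\lesssim N(s\sqrt m+\mu\|p(t)\|_2)\lesssim NmR_t$.
\end{proof}

\section{Noise Growth on Unlearnable Samples}

\begin{proposition}[Memorization Lower Bound]\label{prop:growth}
Assume either that $\Lambda=C_*L\sqrt{m\log(1/s)}$ and $d\ge C_*NL\Lambda^6$, or that $\Lambda=1$ and the teacher is flat. Suppose $\omega^{1/3}\ge C_*\Lambda ms$. Let $T_1=\lceil C_2\Lambda/(\theta\omega s)\rceil$ for a large constant $C_2$. If $T_1\le T$, then
\[
\|p(T_1)\|_2\gtrsim\Lambda^{-1}\omega^{1/3}\sqrt{1+k/L}.
\]
\end{proposition}

\begin{proof}
In both cases $\mu\sqrt N\Lambda^3\le\iota$. Put $b=\omega^{1/3}/(4\Lambda)$. Since $k_0+1\gtrsim1+k/L$, it suffices to derive a contradiction from
\begin{equation}\label{eq:contra}
\|p(T_1)\|_2^2<(k_0+1)b^2 .
\end{equation}
All times in this proof are at most $T_1$. By \eqref{eq:contra}, \eqref{eq:Vp} and $k_0+1\le N$, we have $V_t\le C_1s\sqrt m+2\mu Nb$. The hypothesis on $\omega$ and \eqref{eq:small} then give $M^{1/3}V_t\le b$.

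\medskip\noindent\textbf{Step 1: Confident samples keep a positive residual.}
Let $\cA=\{i\in H:p_i(T_1)\ge b\}$. By \eqref{eq:contra}, $|\cA|\le k_0$. Put $H'=H\setminus\cA$ and $H_0'=H_0\setminus\cA$. Define weights $\varpi_i=1$ on $H_0$ and $\varpi_i=\Lambda^{-3}$ on $H\setminus H_0$, so that $\hat\gamma_i\ge\varpi_i\omega$. By \eqref{eq:head},
\[
\sum_{i\in H}\varpi_i^2\le\sum_{i\in H}\varpi_i\le2k .
\]
For $i\in H'$ we have $\|h_i\|_3\le p_i+V_t\le2b$, and so $\Phi(h_i)\le\hat\gamma_i/8$. Since $\sigma'\ge0.196$ on $[0,1]$,
\[
g_i\ge\sigma(\hat\gamma_i)-\sigma(\hat\gamma_i/8)\ge\varpi_i\omega/6 .
\]
In particular, $\rho_i\ge0$ and $p_i=\|\rho_i\|_1$ on $H'$. Define
\[
Y_t=\frac1k\sum_{i\in H'}\varpi_ip_i(t),\qquad Q_t=\frac1k\sum_{i\in H'}\varpi_i^2\|h_i(t)\|_2^2 .
\]
Then
\begin{equation}\label{eq:Y}
Y_0=0,\qquad Y_t\le2b\le1,\qquad Y_{t+1}-Y_t\ge\theta\omega Q_t/6 .
\end{equation}

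\medskip\noindent\textbf{Step 2: Low-confidence samples.}
This step is vacuous when $\Lambda=1$. For $i\in\SU\setminus H$ we have $\gamma_i<\omega/\Lambda^3$, and Proposition~\ref{prop:global}(ii) gives $\|h_i\|_3\lesssim b$. Hence $\theta|g_i|\le\vartheta$, where $\vartheta=C\theta\omega/\Lambda^3$. Define
\[
q_i(t)=2\vartheta\sum_{\tau<t}\|e_i(\tau)\|_2^2,\qquad
\cB_t=\Big\{i\in\SU\setminus H:\ 8\vartheta\sum_{\tau<t}q_i(\tau)>1\Big\}.
\]
The sets $\cB_t$ increase with $t$. Since $\|h_i\|_2^2\le2p_i^2+2\|e_i\|_2^2$, we have
\[
p_i(t)\le q_i(t)+2\vartheta\sum_{\tau<t}p_i(\tau)^2 .
\]
If $i\notin\cB_t$ and $p_i(\tau)\le2q_i(\tau)$ for $\tau<t$, the right side is at most $q_i(t)(1+8\vartheta\sum_{\tau<t}q_i(\tau))\le2q_i(t)$. By induction, $p_i(t)\le2q_i(t)$ for all $i\in\SU\setminus(H\cup\cB_t)$.

The samples outside $H\cup\cB_t$, learnable ones included, contribute to each $e_i(t)$ a term whose $\ell_2$ norm is at most
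\[
\zeta_t=2\mu\sum_{l\in[N]\setminus(H\cup\cB_t)}\|\rho_l(t)\|_2 .
\]
We bound the learnable terms by Lemma~\ref{lem:conseq}(c). By \eqref{eq:ecrude}, the other norms sum to at most $C\vartheta NL\sum_{\tau<t}R_\tau^2$, and they are present only when $\Lambda\ge\sqrt m$. Since $\mu NL\le2\mu Nm\le\iota$, we obtain
\begin{equation}\label{eq:zeta}
\zeta_t\le\iota R_t+\frac{\iota}{\Lambda\sqrt m}\,\theta\omega\sum_{\tau<t}R_\tau^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Few samples cannot block the confident ones.}
We claim that if $|\cB_t|\le k_0$, then
\begin{equation}\label{eq:coercive}
R_t^2+\frac{Y_t^2}{m\Lambda^2}\le C_3\,(Q_t+\zeta_t^2).
\end{equation}
Drop the index $t$ and apply (P5) with $J=\cA\cup\cB_t$. By \eqref{eq:h},
\begin{equation}\label{eq:split}
h_{H'}=\rho_{H'}+\hat h_{H'}+E_{H'H'}\rho_{H'}+o_{H'},\qquad\text{where }\|o_i\|_2\le\zeta\text{ for each }i .
\end{equation}
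We have $\|h_{H'}\|_2\le\Lambda^3\sqrt{kQ}$, $\|\hat h_{H'}\|_2\lesssim\sqrt k\Lambda R$ and $\|E_{H'H'}\|_{\rm op}\le\mu\sqrt N\le\frac12$. Therefore $\|\rho_{H'}\|_2\lesssim\sqrt k\Lambda^3(\sqrt Q+R+\zeta)$, and so
\begin{equation}\label{eq:cross}
\|E_{H'H'}\rho_{H'}\|_2\le\mu\sqrt N\|\rho_{H'}\|_2\le\iota\sqrt k\,(\sqrt Q+R+\zeta).
\end{equation}
Because $\rho_{H'}\ge0$, we have $\hat h_+\le|\rho+\hat h|$ on $H'$. Restricting \eqref{eq:split} to $H_0'$ and using (P5) gives
\[
\sqrt k\,R_J\lesssim\|\rho_{H_0'}+\hat h_{H_0'}\|_2\le\sqrt{kQ}+\sqrt k\,\zeta+\iota\sqrt k\,(\sqrt Q+R+\zeta).
\]
Since $\mu\ge d^{-1/2}$, we also have $R\le R_J+\mu\|\rho_{H'}\|_2+\zeta$. By \eqref{eq:cross} and $k\le N$, the middle term is at most $\iota(\sqrt Q+R+\zeta)$. Absorbing the multiples of $\iota R$ yields $R\lesssim\sqrt Q+\zeta$.

It now follows from \eqref{eq:split} and \eqref{eq:cross} that $\|e_{H'}\|_2\lesssim\sqrt k\Lambda(\sqrt Q+\zeta)$. By Cauchy--Schwarz,
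\[
Y\le\frac{\sqrt M}k\sum_{i\in H'}\varpi_i\big(\|h_i\|_2+\|e_i\|_2\big)
\le\frac{\sqrt M}k\Big(\sqrt{|H|\,kQ}+\sqrt{2k}\,\|e_{H'}\|_2\Big)\lesssim\sqrt m\,\Lambda(\sqrt Q+\zeta).
\]
This proves \eqref{eq:coercive}.

\medskip\noindent\textbf{Step 4: Induction.}
We prove for all $t\le T_1$ that
\begin{equation}\label{eq:ind}
|\cB_t|\le k_0\qquad\text{and}\qquad R_t^2+\zeta_t^2+\frac{Y_t^2}{m\Lambda^2}\le4C_3Q_t .
\end{equation}
Assume \eqref{eq:ind} at all times before $t$. By \eqref{eq:Y}, for every $t'\le t$,
\begin{equation}\label{eq:int1}
\theta\omega\sum_{\tau<t'}(R_\tau^2+\zeta_\tau^2)\le24C_3Y_{t'} .
\end{equation}
Put $\tilde Y_\tau=Y_\tau+\Lambda ms$, which lies in $[2s,2]$. Since $R_\tau^2\ge ms^2$, \eqref{eq:Y} and \eqref{eq:ind} give, for $\tau<t$,
\begin{equation}\label{eq:riccati}
\tilde Y_{\tau+1}\ge(1+x_\tau)\tilde Y_\tau,\qquad x_\tau=\frac{c_1\theta\omega\tilde Y_\tau}{m\Lambda^2}\le1 ,
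\end{equation}
with a small constant $c_1>0$. Taking logarithms and using $\log(1+x)\ge x/2$ on $[0,1]$, we get
\begin{equation}\label{eq:int2}
\theta\omega\sum_{\tau<t}Y_\tau\lesssim m\Lambda^2\log(1/s).
\end{equation}

Suppose $|\cB_t|>k_0$. Then $\Lambda\ne1$. Choose $J'\subseteq\cB_t$ with $|J'|=k_0+1\le k$. For $\tau<t$, the set $J'\cup H\cup\cB_\tau$ has at most $3k\Lambda^2$ elements. By \eqref{eq:h}, (P1) and (P2),
\[
\|e_{J'}(\tau)\|_2\lesssim s\sqrt{km}+\mu\sqrt k\,\Lambda\|\rho(\tau)\|_2+\sqrt k\,\zeta_\tau\lesssim\sqrt{kL}\,\Lambda\,(R_\tau+\zeta_\tau).
\]
Sum the inequality defining $\cB_t$ over $i\in J'$, and apply \eqref{eq:int1} and then \eqref{eq:int2}:
\[
k_0+1<16\vartheta^2\sum_{t'<t}\sum_{\tau<t'}\|e_{J'}(\tau)\|_2^2
\lesssim\frac{kL}{\Lambda^4}\,\theta\omega\sum_{t'<t}Y_{t'}
\lesssim\frac{kLm\log(1/s)}{\Lambda^2}=\frac{k}{C_*^2L}.
\]
For large $C_*$ this contradicts $k_0+1>c_0k/L$. So $|\cB_t|\le k_0$, and \eqref{eq:coercive} holds at time $t$.

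By \eqref{eq:zeta} and \eqref{eq:int1}, $\zeta_t^2\le\iota\,(R_t^2+Y_t^2/(m\Lambda^2))$. Substituting this into \eqref{eq:coercive} and absorbing gives the second half of \eqref{eq:ind}.

\medskip\noindent\textbf{Step 5: Contradiction.}
Now \eqref{eq:riccati} holds for every $\tau<T_1$. It implies
\[
\frac1{\tilde Y_\tau}-\frac1{\tilde Y_{\tau+1}}\ge\frac{x_\tau}{2\tilde Y_\tau}=\frac{c_1\theta\omega}{2m\Lambda^2}.
\]
Summing and using $\tilde Y_0=\Lambda ms$ gives $T_1\le2\Lambda/(c_1\theta\omega s)$. This is false when $C_2>2/c_1$.
\end{proof}

\section{The Dichotomy of Adversarial Distillation}

In this section $t\in[T_0,T]$, so that $a_t\ge1$ and $\|A_-\|_3\le\iota$. For a noise patch $\mathbf x$ of a test sample with label $y$, write $\xi=y\mathbf x/\sqrt\lambda\sim\mathcal N(0,I_D/D)$. A perturbation of size at most $\epsilon$ in coordinates $2,\dots,d-1$ corresponds to adding a vector $\chi\in\R^D$ with $\|\chi\|_\infty\le\kappa/\sqrt D$.

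\subsection{Small Confidence Mass}

\begin{lemma}[Robustness Certificate]\label{lem:cert}
There is a constant $c_2>0$ such that $\kappa\,(\sum_i\|\rho_i(t)\|_3^2)^{1/2}\le c_2a_t$ implies $\err_t\le e^{-cd}$.
\end{lemma}
\begin{proof}
Let $Z=(\sum_r\|z_r\|_2^3)^{1/3}$. By (P4) and Minkowski's inequality in $\ell_{3/2}$,
\[
Z\lesssim m^{1/3}s\sqrt d+\Big(\sum_r\Big(\sum_{i,j}\rho_{ijr}^2\Big)^{3/2}\Big)^{1/3}
\lesssim m^{1/3}s\sqrt d+\Big(\sum_i\|\rho_i\|_3^2\Big)^{1/2}.
\]
By \eqref{eq:small}, $\kappa Z\le(\iota+Cc_2)a_t$.

With probability at least $1-e^{-cd}$, every test noise patch has $\|\xi\|_2\le2\le2\kappa$. Fix any admissible perturbation, so that $\|\chi\|_2\le\kappa$ on each patch. After multiplication by $y$, the vector of the $m$ filter responses is $A_++x'$ on the signal patch and $x''$ on a noise patch, where
\[
\|x'\|_3,\ \|x''\|_3\le\|A_-\|_3+\frac\epsilon\alpha\|A\|_3+3\kappa Z\le\frac{a_t}{2P}
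\]
for small $c_2$. By Lemma~\ref{lem:cubic}, the margin is at least $(3a_t/4)^3-P\,(a_t/(2P))^3>0$.
\end{proof}

\subsection{Large Confidence Mass}

\begin{lemma}[Attack]\label{lem:attack}
There is a constant $C_4\ge1$ such that $\kappa\|p(t)\|_2\ge C_4m^{2/3}a_t$ implies $\err_t\ge1-e^{-cd}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: A direction without cancellation.}
By \eqref{eq:small}, $\|p\|_2\ge m^{2/3}/\kappa\ge C_*m^{5/3}s\sqrt d$. Lemma~\ref{lem:conseq}(b) and \eqref{eq:Vp} then give
\begin{equation}\label{eq:Vsmall}
\|\pi\|_2\gtrsim\|p\|_2,\qquad \sqrt N\,V_t\le\iota\|p\|_2/m .
\end{equation}
Let $\hat\pi=\pi/\|\pi\|_2$, and define
\[
x_r=\sum_{i,j}\hat\pi_{ij}(\rho_{ijr})_+,\qquad x'_r=-\sum_{i,j}\hat\pi_{ij}(\rho_{ijr})_- .
\]
Then $x\ge0$ and $\sum_rx_r=\|\pi\|_2$, so $\|x\|_3\gtrsim m^{-2/3}\|p\|_2$. By Proposition~\ref{prop:global} and \eqref{eq:Vsmall},
\[
\|x'\|_3\le\|\dn\|_2\le10M^{1/3}\sqrt N\,V_t\le\iota\,m^{-2/3}\|p\|_2 .
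\]
Lemma~\ref{lem:cubic} now gives $\Phi(x+x')\gtrsim\|p\|_2^3/m^2$.

\textbf{Step 2: Realizing the direction in the $\ell_\infty$ ball.}
Let $\upsilon$ be any vector indexed by the columns of $\Xi$. By (P4), the functional $\Xi w\mapsto\ip{\upsilon}{w}$ is well defined on the range of $\Xi$, and its norm with respect to $\|\cdot\|_1$ is at most $5\|\upsilon\|_2/\sqrt D$. By the Hahn--Banach theorem, there is $\chi\in\R^D$ with
\[
\Xi^\top\chi=\upsilon,\qquad\|\chi\|_\infty\le5\|\upsilon\|_2/\sqrt D .
\]
The range of $\Xi$ has dimension at most $\iota D$, and $\|\Xi\|_{\rm op}\le3$. By Lemma~\ref{lem:standard}(i), with probability at least $1-e^{-cd}$ every test noise patch satisfies $\|\Xi^\top\xi\|_2\le\frac1{10}\le\frac\kappa{10}$. For each such patch take
\[
\upsilon=-\frac\kappa{10}(\hat\pi,0)-\Xi^\top\xi ,
\]
where the zero block corresponds to the initial filters. Then $\|\upsilon\|_2\le\kappa/5$, so the resulting $\chi$ is admissible. By \eqref{eq:rho}, $\ip{z_r}{\xi+\chi}=-\frac\kappa{10}(x_r+x'_r)$ for every $r$. If the signal patch is left unchanged, the margin is
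\[
\Phi(A)-(P-1)\Big(\frac\kappa{10}\Big)^3\Phi(x+x')\le a_t^3-c\,\frac{\kappa^3\|p\|_2^3}{m^2}.
\]
This is negative for large $C_4$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on $a_t$ follow from Lemma~\ref{lem:signal} and Proposition~\ref{prop:global}.

For part 1, Lemma~\ref{lem:conseq}(a) and \eqref{eq:small} give
\[
\kappa\Big(\sum_i\|\rho_i\|_3^2\Big)^{1/2}\le C\kappa\cM_{\log T}^{1/3}+\iota ,
\]
and Lemma~\ref{lem:cert} applies. At $t=T_0$, Lemma~\ref{lem:early} bounds the left side by $\kappa\sqrt NM^{1/3}s\le\iota$ for every teacher.

For part 2, recall that $\Lambda=1$ in case (b). Using \eqref{eq:head} in case (a), the hypothesis in either case implies
\begin{equation}\label{eq:unified}
\kappa\,\omega^{1/3}\sqrt{1+k/L}\ge C_5m^{2/3}\Lambda a_t ,
\end{equation}
where $C_5\ge1$ can be made as large as needed by enlarging $C$. By \eqref{eq:small} and $d\ge2N$, this gives $\omega^{1/3}\ge\Lambda/(\kappa\sqrt{2N})\ge C_*\Lambda ms$. Since $1/(\theta s)\asymp T_{\rm mem}$, we also have $t\ge T_1$. Proposition~\ref{prop:growth} and the monotonicity of $p$ yield $\kappa\|p(t)\|_2\gtrsim C_5m^{2/3}a_t$. Lemma~\ref{lem:attack} finishes the proof.
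\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extreme}]
Write $L_T=\log(TNmP/\delta)$, and let $C'$ be the large constant of \cite{lc}. The conditions of that paper imply
\begin{gather*}
d\ge C'm^2N^2L_T^4,\qquad m\ge C'\log(NP/\delta),\qquad N\ge C'L_T,\qquad \Gamma\ge C'd,\qquad T\ge C'T_{\rm mem},\\
N_L^{1/3}\alpha\ge C'\sigma_n\sqrt d\,L_T,\qquad C'\sigma_nmL_T\le\epsilon\le\frac1{C'}\min\Big\{\alpha,\frac1{m\sigma_0d}\Big\},\\
\sigma_0\le\frac1{C'\alpha m^{2/3}L_T},\qquad \eta\le\frac1{C'L_T}\min\Big\{\frac1{\alpha^2},\frac1{\sigma_n^2d}\Big\}.
\end{gather*}
Since $L\le L_T$ and $B\le L_T$, Condition~\ref{cond} follows.

For the Good Teacher, $B=1$ and the confidence mass is zero. Condition~\ref{cond} then involves the horizon only through (A6), so it also holds with horizon $e^{\Gamma/C_*}$. Part 1 of Theorem~\ref{thm:main} gives the error bound. Proposition~\ref{prop:global} gives $V_t\lesssim s\sqrt m$ and hence $\|h\|_\infty\lesssim ms$.

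The Bad Teacher and AT are flat with $\omega=1$. Also $\kappa^3\ge(C'mL_T)^3\ge Cm^2a_T^3$. Case 2(b) gives the error bound, and its proof gives $\|p\|_2\gtrsim\sqrt{N_U/L}$ and \eqref{eq:Vsmall}. On $\SL$ we have $p_i\le\sqrt MV_T$, so $\|p_{\SL}\|_2\le\iota\|p\|_2$. Hence some $i\in\SU$ satisfies
\[
p_i\ge\frac{\|p\|_2}{2\sqrt{N_U}}\gtrsim L^{-1/2},\qquad V_T\le\iota\,p_i/m .
\]
By \eqref{eq:p}, the entries of $\rho_i$ sum to at least $p_i-20M^{2/3}V_T\ge p_i/2$. So some entry of $h_i$ is at least $p_i/(2M)-V_T\gtrsim1/(m\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Teacher I has $\kappa^3\cM_{\log T}=c\le c\,a_T^3$, so part 1 of Theorem~\ref{thm:main} applies. Teacher II is flat with $\omega=\gamma/N_U$, and
\[
\kappa^3\omega(1+N_U/L)^{3/2}\ge c\sqrt{N_U}\,L^{-3/2}.
\]
By the assumptions on $N_U$ and $T$, and since $a_T^3\lesssim\log T$, case 2(b) applies.

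A soft label with margin $x\in[0,1]$ has entropy $\log2-\int_0^xz\sigma'(z)\,dz$, and the integral lies in $[x^2/12,x^2/8]$. The total entropy on $\SU$ thus falls short of $N_U\log2$ by at least $\gamma^2/12$ for Teacher I, and by at most $\gamma^2/(8N_U)<\gamma^2/12$ for Teacher II.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[{\cite[Proposition 5.34, Corollary 5.35, Lemma 5.2]{vershynin}}]\label{lem:standard}
Let $x\ge0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2K^2)}$.
\item For $n'\le n$, with probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt{n'}+x$ of $\sqrt n$.
\item For $\varrho>0$, the unit sphere of $\R^{n'}$ has a $\varrho$-net of size at most $(1+2/\varrho)^{n'}$.
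\end{enumerate}
\end{lemma}

\begin{lemma}[Positive Parts in a Random Subspace]\label{lem:gauss}
There is an absolute constant $c>0$ with the following property. Let $G$ be an $n\times n'$ standard Gaussian matrix with $1\le n'\le cn$. With probability at least $1-2e^{-cn}$, we have $\|G\|_{\rm op}\le3\sqrt n$ and, for all $x\in\R^{n'}$,
\[
\sqrt n\,\|(Gx)_+\|_2\ge\|(Gx)_+\|_1\ge n\|x\|_2/5 .
\]
\end{lemma}
\begin{proof}
The operator norm bound is Lemma~\ref{lem:standard}(ii). For a fixed unit vector $x$, the quantity $\|(Gx)_+\|_1$ is a $\sqrt n$-Lipschitz function of $Gx$ with mean $n/\sqrt{2\pi}$. It is therefore at least $0.3n$ with probability at least $1-e^{-0.004n}$. Take a union bound over a $\frac1{30}$-net, which has at most $61^{n'}$ points. Passing from the net to the sphere loses at most $\sqrt n\cdot3\sqrt n/30=0.1n$.
\end{proof}

\begin{lemma}[Perturbed Cubic Sums]\label{lem:cubic}
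If $x\ge0$ and $\|x'\|_3\le\|x\|_3$, then $\Phi(x+x')\ge(\|x\|_3-\|x'\|_3)^3-\|x'\|_3^3$.
\end{lemma}
\begin{proof}
We have $\Phi(x+x')=\|(x+x')_+\|_3^3-\|(x+x')_-\|_3^3$. Entrywise, $x\le(x+x')_++|x'|$ and $(x+x')_-\le|x'|$. The claim follows from the triangle inequality.
\end{proof}

\end{document}
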